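# Dimension reduction with conditional differences: root-$n$ inference for many non-Gaussian predictors under the independence condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the central subspace when the number $p$ of predictors grows with the sample size $n$. Like Sheng and Yuan (2023), we assume that the relevant and irrelevant linear components of the predictor are independent. The structural dimension $d$ and the joint law of the relevant components and the response are fixed. The irrelevant components have an unknown law, subject to a tail condition that covers sub-Gaussian and log-concave families and reduces to finite variance for a fixed law. For $d\ge2$ we need one further condition, such as an exponential moment of the relevant components. No smoothness or sparsity is assumed. Our estimator uses the difference of two observations conditional on their sum, and its error is exactly symmetric. Every linear contrast is root-$n$ consistent when $p\le cn$ for a small constant $c$, and asymptotically normal when $p=o(n)$. The error of the whole subspace has order $\sqrt{p/n}$, which cannot be improved in general.

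**Keywords:** Central subspace; conditional difference; diverging number of predictors; sufficient dimension reduction

## 1. Introduction

When a regression has many predictors, a flexible model can rarely be fitted to all of them. Sufficient dimension reduction (Li, 1991; Cook, 1998) replaces $X\in\mathbb R^p$ by the fewest linear combinations that retain its information about the response $Y$. Their coefficient vectors span the central subspace (CS), of dimension $d$. Since reduction matters most when $p$ is large, one would like to know how large $p$ may be for inference about the CS.

Three families of estimators are relevant here. Inverse methods include sliced inverse regression (SIR; Li, 1991) and directional regression (DR; Li & Wang, 2007). SIR is consistent exactly when $p/n\to0$ (Lin et al., 2018), and Liu et al. (2026) obtain the rate $\sqrt{p/n}$ for related methods. These methods find only directions visible in the first two moments of $X$ given $Y$. Smoothing methods (Xia, 2007; Ma & Zhu, 2013) recover the whole CS, but their theory uses smoothness and fixed $p$. The third family maximizes a dependence measure, either distance covariance (Sheng & Yin, 2016) or the expectation of conditional difference (Yin & Yuan, 2020; Sheng & Yuan, 2023). It assumes that the relevant and irrelevant components of $X$ are independent. Under this condition, Sheng and Yuan state root-$n$ asymptotic normality for fixed $p$, with fourth moments and further regularity conditions.

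For large $p$, limit distributions are available in single-index models with Gaussian predictors (Bellec, 2022; Sawaya et al., 2024; Xu et al., 2026), or with sparsity and elliptical predictors (Eftekhari et al., 2021). Damian et al. (2025) give recovery guarantees for arbitrary Gaussian multi-index models. We know of no earlier limit theory for the whole CS that allows an arbitrary link, an unknown non-Gaussian predictor law and every sequence $p=o(n)$.

The difficulty is a second-order bias. If $V$ denotes the irrelevant components and $\delta$ the error in an index, an estimating equation typically contains the term $E\{V(\delta^\top V)^2\}$. This vanishes for Gaussian $V$. Otherwise it can have order $|\delta|^2\approx p/n$, which leads to the familiar requirement $p^2=o(n)$ (Portnoy, 1988).

In this article, we remove that bias by a symmetry. Exchanging the irrelevant components of two observations preserves their joint law and their sum, and reverses the irrelevant part of their difference. We build a new estimator that inherits this symmetry. Under conditions (C1)–(C3) below, its contrasts are asymptotically normal for $p=o(n)$. They remain root-$n$ consistent for $p\le cn$, a range that includes cases where no estimator of the whole subspace is consistent. For a fixed law with $d=1$, the only requirements are a CS, the independence condition and a finite nonsingular covariance matrix.

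Section 2 gives the method and its properties, Section 3 gives examples, and Section 4 discusses limitations. The proofs are in the appendices.

## 2. Methodology

### 2.1. Two measures of divergence

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $^*$ for the conjugate transpose. The response $Y\in\mathbb R^q$ is taken to be bounded. This loses nothing, because dummy coding of a categorical response, or a coordinatewise arctangent, leaves the CS unchanged. The covariance matrix $\Sigma$ of $X$ is nonsingular.

Let $\varphi(t,s)=E\exp\{\mathrm i(t^\top X+s^\top Y)\}$. For a matrix $\alpha$ of full column rank, put $P_\alpha=\alpha(\alpha^\top\Sigma\alpha)^{-1}\alpha^\top\Sigma$ and

$$
\mathcal I(\alpha)=\sup_{t,s}\,e^{-t^\top\Sigma t-|s|^2}\,\big|\varphi(t,s)-\varphi(P_\alpha t,s)\,\varphi(t-P_\alpha t,0)\big|. \tag{1}
$$

Criteria of this type are familiar in independent component analysis (Chen & Bickel, 2005).

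For the second measure, let $(X',Y')$ be an independent copy of $(X,Y)$ and set

$$
D=(X-X')/\sqrt2,\qquad R_\alpha=\big(\alpha^\top(X+X'),\,Y,\,Y'\big).
$$

For $p\times d$ matrices $\alpha,\beta$, and with $\nu$ the standard normal law on $\mathbb R^{d+2q}$, define

$$
\mathcal D(\beta\mid\alpha)=\int\Big|E\big\{\beta^\top(DD^\top-\Sigma)\beta\;e^{\mathrm i\omega^\top R_\alpha}\big\}\Big|^2\,d\nu(\omega). \tag{2}
$$

This is a kernel dependence measure in the sense of Gretton et al. (2005). DR conditions $DD^\top$ on $(Y,Y')$, whereas (2) also conditions on the projected sum. Adding estimated indices to the response is an idea of Yin et al. (2008). Using the sum, rather than either observation, is what preserves the symmetry.

### 2.2. Sufficient dimension reduction and the conditions

A subspace spanned by $\gamma$ is a dimension reduction subspace if $Y\perp\!\!\!\perp X\mid\gamma^\top X$. The CS is such a subspace that is contained in all the others. Let $\eta$ be a $p\times d$ basis of it, where $1\le d<p$. Choose $\eta_0$ with $(\eta,\eta_0)^\top\Sigma(\eta,\eta_0)=I_p$, and put

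$$
U=\eta^\top(X-EX),\qquad V=\eta_0^\top(X-EX).
$$

The quantities $p,EX,\Sigma,\eta$ and the law of $V$ may change with $n$.

**(C1)** The CS exists and $U\perp\!\!\!\perp V$. The law of $(U,Y)$ does not depend on $n$.

**(C2)** The law of $V$ belongs to a class $\mathcal V$ of centred laws with identity covariance that has two properties.

- (i) The variables $(b^\top V)^2$ are uniformly integrable over unit vectors $b$ and laws in $\mathcal V$.
- (ii) For every $\epsilon>0$ there is $c>0$ such that $P(\|l^{-1}\sum_{j\le l}V_jV_j^\top\|>1+\epsilon)\to0$ as $l\to\infty$, uniformly over laws in $\mathcal V$ of dimension at most $cl$. Here the $V_j$ are independent copies of $V$.

**(C3)** At least one of the following holds: (i) $d=1$; (ii) $Ee^{\tau|U|}<\infty$ for some $\tau>0$; (iii) the characteristic function of $U$ has no zeros; (iv) DR is exhaustive.

The independence in (C1) is that of Sheng and Yuan (2023, Proposition 2.2). It implies $V\perp\!\!\!\perp(U,Y)$.

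Condition (C2) holds for any single law with finite covariance. It also holds for all laws with a given sub-Gaussian constant, and for all log-concave laws. In these two classes, $l\ge C_\epsilon k$ observations in dimension $k$ estimate the covariance within $\epsilon$ in operator norm, with probability tending to one as $k\to\infty$ (Vershynin, 2018, Theorem 4.6.1; Adamczak et al., 2010). Smaller dimensions are handled by appending Gaussian coordinates.

Condition (C3)(ii) is weaker than the compact support used in the consistency proof of Sheng and Yuan. Their Assumption C.2 also cannot hold for $d\ge2$: the last $d^2$ rows of the matrix assumed nonsingular have a left factor of rank $d(d+1)/2$. We use none of their propositions.

### 2.3. The new sufficient dimension reduction method

We first minimize (1) and then maximize (2). The next two propositions justify these steps.

**Proposition 2.1.** *Under (C1), $\mathcal I(\eta)=0$. For every $\epsilon>0$ there is $\delta>0$, depending only on $\epsilon$ and the law of $(U,Y)$, such that for every $\alpha$ with any number of columns,*

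$$
\mathcal I(\alpha)\le\delta\quad\Longrightarrow\quad\|I_d-\eta^\top\Sigma P_\alpha\eta\|\le\epsilon .
$$

Write $D_U=(U-U')/\sqrt2$, $D_V=(V-V')/\sqrt2$ and $R^0=(U+U',Y,Y')$. Define

$$
\mu(\omega)=Ee^{\mathrm i\omega^\top R^0},\qquad H(\omega)=E\{(D_UD_U^\top-I_d)e^{\mathrm i\omega^\top R^0}\},\qquad\Lambda=\int HH^*\,d\nu .
$$

The matrix $\Lambda$ is real, because $H(-\omega)$ is the conjugate of $H(\omega)$.

**Proposition 2.2.** *Under (C1) and (C3), $\Lambda$ is positive definite. For every $\beta$ with $\beta^\top\Sigma\beta=I_d$,*

$$
\mathcal D(\eta\mid\eta)-\mathcal D(\beta\mid\eta)\ge\lambda_{\min}(\Lambda)\,|\eta_0^\top\Sigma\beta|^2 .
$$

The proof adapts the differential equation in Lukacs' (1942) characterization of the normal law. Hessians of log characteristic functions are used similarly in source separation (Yeredor, 2000).

### 2.4. Estimating the CS when $d$ is specified

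Arrange the sample in disjoint pairs, and take $m+N\le n/2$.

1. **Pilot.** From the first $m$ pairs, compute the average $\tilde\Sigma$ of $DD^\top$ and the empirical characteristic function $\tilde\varphi$ of the $2m$ observations. Let $\mathcal I_m$ be (1) with $\tilde\Sigma,\tilde\varphi$ in place of $\Sigma,\varphi$. Let $\tilde\eta$ be a measurable minimizer of $\mathcal I_m(\alpha)$ subject to $\alpha^\top\tilde\Sigma\alpha=I_d$.

2. **Differences and sums.** For $N$ further pairs, compute $D_j$, $R_j=R_{\tilde\eta,j}$ and $\hat\Sigma=N^{-1}\sum_jD_jD_j^\top$. Let $(\kappa_{jl})$ be the doubly centred version of the matrix $(e^{-|R_j-R_l|^2/2})$.

3. **Final estimate.** Put
$$
\hat\eta=\arg\max_{\beta^\top\hat\Sigma\beta=I_d}\ \frac1{N^2}\sum_{j,l=1}^N\kappa_{jl}\,(D_j^\top\beta\beta^\top D_l)^2. \tag{3}
$$
Break ties by taking $(\beta^\top D_1,\dots,\beta^\top D_N)$ lexicographically largest.

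If $\tilde\Sigma$ is singular, any pilot may be used. We measure the final error by the $(p-d)\times d$ matrix

$$
\hat B=\eta_0^\top\Sigma\hat\eta\,(\eta^\top\Sigma\hat\eta)^{-1},
$$

which is set to zero if $\hat\Sigma$ or $\eta^\top\Sigma\hat\eta$ is singular. Outside that event, $\hat\eta$ and $\eta+\eta_0\hat B$ span the same subspace. When $\Sigma=I_p$, the operator norm distance between the projections onto the estimated and true subspaces is at most $\|\hat B\|$.

### 2.5. Theoretical properties

All limits are taken with $m,N\to\infty$.

**Proposition 2.3.** *Assume (C1), (C2) and $p=o\{\min(m,N)\}$. Then $\min_O|\Sigma^{1/2}(\tilde\eta O-\eta)|\to0$ in probability, where $O$ ranges over orthogonal matrices. If (C3) also holds, the same is true of $\hat\eta$.*

To state the main result, define

$$
\Gamma(r)=\int\{e^{\mathrm i\omega^\top r}-\mu(\omega)\}H(\omega)^*\,d\nu,\qquad \xi=\{\Lambda^{-1}\Gamma(R^0)-I_d\}D_U,\qquad\Omega=E\xi\xi^\top .
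$$

The function $\Gamma$ is real, symmetric and bounded. The matrix $\Omega$ depends only on the law of $(U,Y)$.

**Theorem 2.4.** *Assume (C1). Let $K$ denote any deterministic sequence of matrices with $p-d$ columns and $|K|=1$.*

*(a) For all $m,N,p$, the matrices $\hat B$ and $-\hat B$ have the same conditional law given the pilot sample.*

*(b) Assume also (C2) and (C3). There is $c>0$, depending only on $\mathcal V$ and the law of $(U,Y)$, such that $p\le c\min(m,N)$ implies*

$$
|K\hat B|=O_P(N^{-1/2}).
$$

*In particular, $|\hat B|=O_P\{\sqrt{(p-d)/N}\}$.*

*(c) Assume also (C2), (C3) and $p=o\{\min(m,N)\}$. Then*

$$
\Big|\sqrt N\,K\hat B-\frac1{\sqrt N}\sum_{j=1}^NKD_{Vj}\,\xi_j^\top\Big|\xrightarrow{P}0. \tag{4}
$$

*For every deterministic sequence of unit vectors $b\in\mathbb R^{p-d}$,*

$$
\sqrt N\,\hat B^\top b\xrightarrow{\mathcal D}N_d(0,\Omega).
$$

*If $p\to\infty$, then $N|\hat B|^2/(p-d)\to\operatorname{tr}\Omega$ in probability. The matrix $\Omega$ is nonsingular whenever $U$ given $Y$ has a Lebesgue density.*

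If $p=o(n)$, part (c) applies with $m=\lceil\sqrt{np}\rceil$ and $N=\lfloor n/2\rfloor-m$. The pilot then uses a vanishing fraction of the data.

The theorem gives tests of predictor contributions. Put $z_j=\hat\eta^\top D_j$ and

$$
\hat\Gamma_j=\frac1N\sum_l\kappa_{jl}z_lz_l^\top,\quad \hat\Lambda=\frac1N\sum_jz_jz_j^\top\hat\Gamma_j,\quad \hat\xi_j=(\hat\Lambda^{-1}\hat\Gamma_j-I_d)z_j,\quad\hat\Omega=\frac1N\sum_j\hat\xi_j\hat\xi_j^\top .
$$

**Corollary 2.5.** *Assume the conditions of Theorem 2.4(c), and let $\Omega$ be nonsingular. For deterministic $a\ne0$ with $a^\top\eta=0$,*

$$
\frac{N\,a^\top\hat\eta\,\hat\Omega^{-1}\hat\eta^\top a}{a^\top\hat\Sigma^{-1}a}\xrightarrow{\mathcal D}\chi_d^2 .
$$

When $p$ is proportional to $n$, symmetry can replace normality, through the hull construction of Kuchibhotla et al. (2024). Write $A_{[d]}$ for the first $d$ rows of a matrix $A$. Identify the CS by $\theta=\eta\,\eta_{[d]}^{-1}$, with estimate $\hat\theta=\hat\eta\,\hat\eta_{[d]}^{-1}$. Fix $J\ge2$ and take $m=N=\lfloor n/(2J+2)\rfloor$. With a single pilot, compute $\hat\theta^{(1)},\dots,\hat\theta^{(J)}$ from $J$ disjoint groups of $N$ pairs.

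**Corollary 2.6.** *Assume the conditions of Theorem 2.4(b), and suppose that $\|\Sigma^{-1}\|$ and $\|\eta_{[d]}^{-1}\|$ are bounded. For any entry $\theta_{jl}$, the interval*

$$
\Big[\min_r\hat\theta^{(r)}_{jl}-n^{-3/4},\ \max_r\hat\theta^{(r)}_{jl}+n^{-3/4}\Big]
$$

*has length $O_P(n^{-1/2})$ and asymptotic coverage at least $1-2^{1-J}$.*

Lower bounds of the following kind are known (Lin et al., 2021). We include one to show that the subspace rate is sharp in our setting.

**Proposition 2.7.** *Let $X\sim N(0,I_p)$. Suppose that the Hellinger distance between the laws of $Y$ given $U=u$ and given $U=u'$ is at most $L|u-u'|$. There is $c_0>0$, depending only on $L$, such that every estimated orthogonal projection $\hat P$ satisfies*

$$
\sup_\eta P\Big(\|\hat P-\eta\eta^\top\|^2\ge c_0\min\{1,(p-d)/n\}\Big)\ge\tfrac18 .
$$

Thus $p=o(n)$ is necessary for uniformly consistent estimation of the CS. Theorem 2.4(b) and Corollary 2.6 continue to hold beyond that boundary.

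### 2.6. Estimating the structural dimension $d$

Let $\hat d$ be the smallest $r\ge1$ such that $\mathcal I_m(\alpha)\le(p/m)^{1/4}$ for some $p\times r$ matrix $\alpha$ of rank $r$.

**Proposition 2.8.** *Under (C1), (C2) and $p=o(m)$, we have $P(\hat d=d)\to1$.*

Consequently, Theorem 2.4(c) and Corollary 2.5 remain valid when $d$ is replaced by $\hat d$.

## 3. Examples

**Example 3.1.** Let $U\sim N(0,I_3)$ and $Y=\operatorname{sign}(U_1U_2U_3)$. Let $V$ be independent of $U$, centred and log-concave with identity covariance; it may be skewed and have dependent coordinates. Here $E(U\mid Y)=0$ and $E(UU^\top\mid Y)=I_3$, so SIR and DR find no direction. Conditions (C1)–(C3) hold and $\Omega$ is nonsingular. Theorem 2.4 therefore applies to all three directions, although the link is discontinuous.

**Example 3.2.** Condition (C3) cannot simply be deleted from Proposition 2.2. Let $U_1$ have mean zero, variance one and a smooth characteristic function $\psi$ that vanishes outside $(-b,b)$. Let $U_2$ and $V$ be standard normal, with all three independent. For binary $Y$, take

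$$
P(Y=1\mid U)=\tfrac12+\tfrac14\cos(4bU_1+U_2)+\tfrac14\cos(8bU_1).
$$

Then $d=2$. As a function of $u$, the joint characteristic function of $(U,Y)$ is supported on five disjoint strips. On each strip it is a multiple of $\psi(u_1-a_1)e^{-(u_2-a_2)^2/2}$ for some $(a_1,a_2)$. Formula (A1) gives $H(\omega)e_2\equiv0$, so $\Lambda$ is singular. The pilot and $\hat d$ are still consistent.

## 4. Discussion

Under (C1)–(C3), inference about the whole CS is possible with nearly as many predictors as observations, without knowledge of the link or of the law of the irrelevant components. The results concern the estimator (3), not the maximizer of the original conditional difference measure.

We do not claim efficiency, and in the proportional regime we prove symmetry and the root-$n$ rate but not normality. The theory assumes global optimization, and we report no numerical experiments. The low-degree lower bounds of Damian et al. (2025) suggest that, for some links, no fast algorithm can work with so few observations. It remains open whether another estimator can dispense with (C3).

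## Appendix A. Proofs of Propositions 2.1 and 2.2

Both criteria are affine invariant. Throughout Appendices A–C we therefore take $X=(U^\top,V^\top)^\top$, $\Sigma=I_p$ and $\eta=(I_d,0)^\top$. Subscripts $U,V$ denote the corresponding blocks. Put $f_s(u)=Ee^{\mathrm i(u^\top U+s^\top Y)}$.

**Lemma A.1.** *Assume (C1). If $\Pi$ is an orthogonal projection on $\mathbb R^d$ and $(I-\Pi)U\perp\!\!\!\perp(\Pi U,Y)$, then $\Pi=I$.*

*Proof.* The vector $((I-\Pi)U,V)$ is independent of $(\Pi U,Y)$. Hence $\eta\Pi$ spans a dimension reduction subspace, which must contain the CS. ∎

**Proof of Proposition 2.1.** The equality $\mathcal I(\eta)=0$ restates $V\perp\!\!\!\perp(U,Y)$.

Consider any sequence of models with the given law of $(U,Y)$, and projections $P_l=P_{\alpha_l}$ with $\mathcal I(\alpha_l)\to0$. It suffices to show that every limit point $A$ of $A_l=\eta^\top P_l\eta$ equals $I$. Note that $0\preceq A\preceq I$.

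Taking $t=\eta u$ in (1) gives

$$
f_s(u)-f_s(A_lu)\,Ee^{\mathrm iu^\top\zeta_l}\to0,\qquad \zeta_l=\eta^\top P_l\eta_0V+\eta^\top(I-P_l)X'.
$$

Since $E|\zeta_l|^2\le2d$, the sequence $\zeta_l$ is tight. Passing to a subsequence shows that $(U,Y)$ has the law of $(AU+\zeta,Y)$ for some $\zeta$ independent of $(U,Y)$.

By iteration, $(U,Y)$ has the law of $(A^jU+\zeta^{(j)},Y)$, with $\zeta^{(j)}$ independent of $(U,Y)$. Comparing moments shows that $\zeta^{(j)}$ has mean zero and covariance $I-A^{2j}$. Now $A^j\to\Pi$, the projection onto the fixed space of $A$, and the covariance formula gives $\Pi\zeta^{(j)}=0$.

A further subsequential limit shows that $(U,Y)$ has the law of $(\Pi U+\zeta^\infty,Y)$, where $\zeta^\infty$ is independent of $(U,Y)$ and $\Pi\zeta^\infty=0$. Thus $(I-\Pi)U\perp\!\!\!\perp(\Pi U,Y)$. Lemma A.1 gives $\Pi=I$, so $A=I$. ∎

**Proof of Proposition 2.2.** Each $f_s$ is twice continuously differentiable. For $\omega=(u,s,s')$, expanding $D_UD_U^\top$ gives

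$$
-2H(\omega)=f_{s'}\nabla^2f_s+f_s\nabla^2f_{s'}-\nabla f_s\nabla f_{s'}^\top-\nabla f_{s'}\nabla f_s^\top+2f_sf_{s'}I. \tag{A1}
$$

Suppose that $v^\top\Lambda v=0$ for a real unit vector $v$. By continuity, $H(\omega)v=0$ for all $\omega$. Taking $u=0$ gives $E\{(D_UD_U^\top-I)v\mid Y,Y'\}=0$. This says that DR misses $v$, contradicting (C3)(iv).

For the other cases, let $\mathcal O$ be the connected component of $\{f_0\ne0\}$ that contains the origin. Write $\partial$ for differentiation along $v$. With $s=s'=0$, (A1) gives $\nabla(\partial f_0/f_0)=-v$ on $\mathcal O$. Since $EU=0$,

$$
\partial f_0=-(v^\top u)f_0,\qquad f_0\,\partial^2f_0-(\partial f_0)^2+f_0^2=0\quad\text{on }\mathcal O .
$$

Put $r=f_s/f_0$ on $\mathcal O$. The equation $v^\top H(u,s,0)v=0$ reduces to $\partial^2r=0$. The equation $v^\top H(u,s,s)v=0$ reduces to $r\,\partial^2r=(\partial r)^2$. Hence $\partial r=0$, and

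$$
\partial f_s=-(v^\top u)f_s\quad\text{on }\mathcal O. \tag{A2}
$$

If $d=1$, then $f_0=e^{-u^2/2}$ on the interval $\mathcal O$, so continuity forces $\mathcal O=\mathbb R$. Under (C3)(iii), $\mathcal O=\mathbb R^d$. Under (C3)(ii), $f_s$ is real analytic. In each case (A2) holds on all of $\mathbb R^d$.

With $\Pi=I-vv^\top$, solving (A2) gives $f_s(u)=f_s(\Pi u)e^{-(v^\top u)^2/2}$. Thus $v^\top U\perp\!\!\!\perp(\Pi U,Y)$, contrary to Lemma A.1. This proves that $\Lambda$ is positive definite.

Finally, $D_V$ is centred and independent of $(D_U,R^0)$. Hence, for $\beta^\top\beta=I_d$,

$$
\mathcal D(\beta\mid\eta)=\int|\beta_U^\top H\beta_U|^2d\nu\le\operatorname{tr}(\Lambda\beta_U\beta_U^\top),\qquad\mathcal D(\eta\mid\eta)=\operatorname{tr}\Lambda .
$$

The result follows from $I-\beta_U\beta_U^\top\succeq0$ and $\operatorname{tr}(I-\beta_U\beta_U^\top)=|\beta_V|^2$. ∎

## Appendix B. Proofs of Propositions 2.3 and 2.8

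Call a random quantity $Z$ *small* if, for every $\epsilon>0$, there is $c>0$ such that $P(|Z|>\epsilon)\to0$ whenever $p\le c\min(m,N)$. Here $c$ may depend only on $\epsilon$, $\mathcal V$ and the law of $(U,Y)$. A small quantity is $o_P(1)$ when $p=o\{\min(m,N)\}$. Write $\mathbb P_l$ for an average over $l$ observations or pairs.

**Lemma B.1.** *Let $(Z_j,A_j)$ be independent and identically distributed. Suppose that $h(\cdot,a)$ is $L$-Lipschitz, bounded by $M$, and zero at zero. Then $S=\sup_{|t|\le\rho}|(\mathbb P_l-E)h(t^\top Z,A)|$ satisfies*

$$
ES\le4L\rho\,(E|Z|^2/l)^{1/2},\qquad\operatorname{Var}S\le2M^2/l .
$$

*Proof.* Symmetrization and the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12) give $ES\le4L\rho\,E|l^{-1}\sum_j\varepsilon_jZ_j|$, with independent random signs $\varepsilon_j$. This yields the first bound. Replacing one observation changes $S$ by at most $2M/l$, so the Efron–Stein inequality yields the second. ∎

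**Lemma B.2.** *Assume (C1) and (C2), and let $l=m$ or $N$. The variables $(a^\top D)^2$, $|a|=1$, are uniformly integrable, and $\max_{j\le l}|D_j|^2/l$ is small. Let $w(\omega)$ be a function of a pair with $|w|\le1$, chosen independently of these $l$ pairs. Then, for any fixed probability measure $\pi$,*

$$
\int\big\|(\mathbb P_l-E)\{w(\omega)DD^\top\}\big\|^2d\pi(\omega)\quad\text{is small},
$$

*where the expectation is conditional on the choice of $w$.*

*Proof.* Let $\tau(M)$ be the supremum of $E\{(b^\top V)^2-M\}_+$ over unit $b$ and over $\mathcal V$. It tends to zero as $M\to\infty$. We have

$$
\sup_{|b|=1}\mathbb P_l\{(b^\top V)^2-M\}_+\le\|\mathbb P_lVV^\top\|-1+\tau(M)+\sup_{|b|=1}\big|(\mathbb P_l-E)\min\{(b^\top V)^2,M\}\big| .
$$

By (C2)(ii) and Lemma B.1, the right side is at most $\tau(M)$ plus a small quantity.

For every unit $a$ there is a unit $b$ such that

$$
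(a^\top D)^2\le|U|^2+|U'|^2+(b^\top V)^2+(b^\top V')^2 .
$$

Hence, given $\epsilon>0$, we can choose $M$ so that $\sup_aE\{(a^\top D)^2-M\}_+\le\epsilon$, and so that $T=\sup_a\mathbb P_l\{(a^\top D)^2-M\}_+$ is at most $\epsilon$ plus a small quantity. Taking $a=D_j/|D_j|$ gives $|D_j|^2/l\le M/l+T$. This proves the first two claims.

For the last claim, treat the real and imaginary parts of $w$ separately. Each gives a real symmetric matrix, whose norm is at most

$$
T+\epsilon+\sup_{|a|=1}\big|(\mathbb P_l-E)[w\min\{(a^\top D)^2,M\}]\big| .
$$

By Lemma B.1, the $L^2(\pi)$ norm of the last term is at most $8\sqrt{Mp/l}+O_P(l^{-1/2})$. ∎

**Proof of Proposition 2.3.** We prove the stronger statement that both errors are small.

*The pilot.* Lemma B.2 shows that $\|\tilde\Sigma-I\|$ is small. Define

$$
Z=\sum_{\rho=1}^\infty e^{-(\rho-1)^2/2}\sup_{|(t,s)|\le2\rho}|\tilde\varphi(t,s)-\varphi(t,s)| .
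$$

Apply Lemma B.1 to the vector $(X,Y)$ and the functions $\sin x$ and $\cos x-1$. It shows that $Z$ has mean $O(\sqrt{p/m})$ and standard deviation $O(m^{-1/2})$, so $Z$ is small.

Suppose that $\|\tilde\Sigma-I\|\le1/2$, and let $\tilde P_\alpha$ be the projection defined by $\tilde\Sigma$. Then $\|\tilde P_\alpha\|\le2$, $\|I-\tilde P_\alpha\|\le2$ and $\|\tilde P_\alpha-P_\alpha\|\le C\|\tilde\Sigma-I\|$. Replacing $\tilde\varphi$ by $\varphi$ therefore changes $\mathcal I_m$ by at most $3Z$. Also, $\varphi$ is 1-Lipschitz in $t$, and the two weights in (1) differ by at most $\|\tilde\Sigma-I\|\,|t|^2e^{-|t|^2/2}$. Thus

$$
\sup_\alpha|\mathcal I_m(\alpha)-\mathcal I(\alpha)|\le3Z+C\|\tilde\Sigma-I\|. \tag{B1}
$$

Since $\mathcal I_m(\tilde\eta)\le\mathcal I_m(\eta)$ and $\mathcal I(\eta)=0$, the quantity $\mathcal I(\tilde\eta)$ is small. Proposition 2.1 and $\tilde\eta^\top\tilde\Sigma\tilde\eta=I$ show that $\min_O|\tilde\eta O-\eta|$ is small. Rotating $\tilde\eta$ does not change $\kappa$, so from now on we assume that $|\tilde\eta-\eta|$ is small.

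*The final estimate.* Put $w_j(\omega)=e^{\mathrm i\omega^\top R_j}$, $w_j^0(\omega)=e^{\mathrm i\omega^\top R_j^0}$ and $\hat\mu=\mathbb P_Nw$. Let $\pi=(\nu+\delta_0)/2$, where $\delta_0$ is the point mass at zero. Define

$$
F_\omega=\mathbb P_N(wDD^\top)-\mu I_p-\operatorname{diag}(H,0).
$$

Then $F_0=\hat\Sigma-I$, and $E(w^0DD^\top)=\mu I_p+\operatorname{diag}(H,0)$.

Given the pilot, $E|w-w^0|\le\sqrt2\,|\omega|\,|\tilde\eta-\eta|$. Together with the uniform integrability in Lemma B.2, this shows that $\int\|E\{(w-w^0)DD^\top\}\|^2d\pi$ is small. Lemma B.2 and a variance bound for $\hat\mu$ now give

$$
\int\|F_\omega\|^2d\pi\quad\text{and}\quad\int|\hat\mu-\mu|^2d\nu\quad\text{are small}. \tag{B2}
$$

The objective in (3) equals $\int|\beta^\top\hat H\beta|^2d\nu$, where

$$
\hat H=\mathbb P_N\{(w-\hat\mu)DD^\top\}=\operatorname{diag}(H,0)+F_\omega-\hat\mu F_0+(\mu-\hat\mu)I. \tag{B3}
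$$

By (B2), it differs from $\mathcal D(\beta\mid\eta)$ by a small quantity, uniformly over feasible $\beta$. Compare $\hat\eta$ with the feasible point $\eta\hat\Sigma_{UU}^{-1/2}$, and apply Proposition 2.2 to $\hat\eta(\hat\eta^\top\hat\eta)^{-1/2}$. It follows that $|\hat\eta_V|$ is small, and hence so is $\min_O|\hat\eta O-\eta|$. ∎

**Proof of Proposition 2.8.** If $\alpha$ has fewer than $d$ columns, then $\|I_d-\eta^\top P_\alpha\eta\|=1$. By Proposition 2.1 and (B1), the infimum of $\mathcal I_m$ over such $\alpha$ is bounded away from zero with probability tending to one.

For $\alpha=\eta$ we have $\|\tilde P_\eta-P_\eta\|\le\|\tilde\Sigma_{UU}^{-1}\|\,|\tilde\Sigma_{UV}|$, and independence gives $E|\tilde\Sigma_{UV}|^2=d(p-d)/m$. The argument for (B1) therefore gives

$$
\mathcal I_m(\eta)\le3Z+C\|\tilde P_\eta-P_\eta\|=O_P(\sqrt{p/m}),
$$

which is $o_P\{(p/m)^{1/4}\}$. ∎

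## Appendix C. Proof of Theorem 2.4

Let the $j$th *swap* be the exchange of $V_j$ and $V_j'$ in the $j$th of the final $N$ pairs. Given the pilot, each swap preserves the joint law of the data. It changes $D_{Vj}$ to $-D_{Vj}$, and leaves every $R_l$, every $D_{Ul}$ and every other $D_{Vl}$ unchanged.

Denote two blocks of $F_\omega$ by

$$
G_\omega=\mathbb P_N(wD_VD_V^\top)-\mu I,\qquad g_\omega=\mathbb P_N(wD_VD_U^\top).
$$

For $0<\epsilon\le1/8$, let

$$
\mathcal E=\Big\{\int\|G_\omega\|^2d\pi\le\epsilon^2,\ \ \max_j|D_{Vj}|^2\le\epsilon N\Big\}.
$$

Both $G_\omega$ and $\mathcal E$ are invariant under all swaps. On complex $(p-d)\times d$ matrices, define the random seminorm

$$
[x]^2=\sum_{r=0}^\infty\epsilon^{-r}\int|KG_{\omega_1}\cdots G_{\omega_r}x|^2\,d\pi^{\otimes r}.
$$

On $\mathcal E$, the definition gives, for every $d\times d$ matrix $A$,

$$
|Kx|\le[x]\le2|x|,\qquad[xA]\le[x]\,\|A\|,\qquad\int[G_\omega x]^2d\pi\le\epsilon[x]^2. \tag{C.1}
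$$

The next lemma bounds the score in this seminorm, with no dependence on $p$. Its proof uses a leave-one-out device common in high-dimensional regression (El Karoui et al., 2013).

**Lemma C.1.** *Let $\Psi^2=\int[g_\omega]^2d\pi$. For every value of the pilot, $E(1_{\mathcal E}\Psi^2)\le8d/N$.*

*Proof.* Abbreviate $G_{\omega_i}$ to $G_i$. Expand $g_\omega$ as a sum over pairs. The cross terms have expectation zero by the swaps, so

$$
E\big(1_{\mathcal E}|KG_1\cdots G_rg_\omega|^2\big)=N^{-1}E\big(1_{\mathcal E}|KG_1\cdots G_rD_{V1}|^2|D_{U1}|^2\big). \tag{C.2}
$$

Put $G_\omega^-=G_\omega-w_1(\omega)D_{V1}D_{V1}^\top/N$, which does not involve the first pair. The event $\mathcal E$ is contained in $\mathcal E^-=\{\int\|G_\omega^-\|^2d\pi\le4\epsilon^2\}$. Telescoping gives

$$
KG_1\cdots G_rD_{V1}=\sum_{i=0}^rc_i\,KG_1^-\cdots G_i^-D_{V1},
$$

where $c_r=1$ and

$$
c_i=w_1(\omega_{i+1})\,N^{-1}D_{V1}^\top G_{i+2}\cdots G_rD_{V1}\qquad(i<r).
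$$

The scalar $c_i$ depends on the frequencies only through $\omega_{i+1},\dots,\omega_r$. On $\mathcal E$, its $L^2(\pi^{\otimes(r-i)})$ norm is at most $\epsilon^{r-i}$.

The vectors $D_{V1}$, $D_{U1}$ and the remaining pairs are mutually independent, and $D_{V1}$ has identity covariance. Therefore

$$
E\Big(1_{\mathcal E^-}|D_{U1}|^2\int|KG_1^-\cdots G_i^-D_{V1}|^2d\pi^{\otimes i}\Big)
=d\,E\Big(1_{\mathcal E^-}\int|KG_1^-\cdots G_i^-|^2d\pi^{\otimes i}\Big)\le d(2\epsilon)^{2i}.
$$

By Minkowski's inequality, the integral of (C.2) over $\omega_1,\dots,\omega_r$ is at most

$$
\frac dN\Big\{\sum_{i=0}^r\epsilon^{r-i}(2\epsilon)^i\Big\}^2\le\frac{4d}N(2\epsilon)^{2r}.
$$

Multiplying by $\epsilon^{-r}$ and summing gives $4d/\{N(1-4\epsilon)\}\le8d/N$. ∎

**Proof of part (a).** Apply all $N$ swaps. Then $\kappa$ is unchanged, and each $D_j$ is multiplied by $\operatorname{diag}(I_d,-I_{p-d})$. The objective, constraint and tie rule in (3) involve $\beta$ only through the values $\beta^\top D_j$. Hence $(\hat\eta_U,\hat\eta_V)$ becomes $(\hat\eta_U,-\hat\eta_V)$, and $\hat B=\hat\eta_V\hat\eta_U^{-1}$ changes sign. The event on which $\hat B$ is set to zero is invariant. ∎

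**Proof of part (b).** Rotating $\hat\eta$ changes neither $\hat B$ nor the value of the objective. By Appendix B we may thus assume that $|\hat\eta-\eta|$ is small.

Let $\hat C(\omega)=\hat\eta^\top\hat H(\omega)\hat\eta$. The constraint gives $\|\hat C\|\le2$. The matrix $\hat\Lambda$ of Section 2.5 equals $\int\hat C\hat C^*d\nu$, so $\|\hat\Lambda\|\le4$. By (B2) and (B3), both $\int|\hat C-H|^2d\nu$ and $\|\hat\Lambda-\Lambda\|$ are small.

The gradient of the objective at $\hat\eta$ is $4\int\hat H\hat\eta\,\hat C^*d\nu$. When $\hat\Sigma$ is nonsingular, the Lagrange equation is therefore

$$
\int\hat H\hat\eta\,\hat C^*d\nu=\hat\Sigma\hat\eta\hat\Lambda,
$$

the multiplier being identified by left multiplication with $\hat\eta^\top$. By (B3), its $V$ block reads $\hat\eta_V\hat\Lambda=T_1+T_2$, where

$$
\begin{aligned}
T_1&=\int(g_\omega-\hat\mu g_0)\hat\eta_U\hat C^*d\nu-g_0\hat\eta_U\hat\Lambda,\\
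T_2&=\int\{G_\omega-\hat\mu G_0+(\mu-\hat\mu)I\}\hat\eta_V\hat C^*d\nu-G_0\hat\eta_V\hat\Lambda .
\end{aligned}
$$

Let $\mathcal E'$ be the part of $\mathcal E$ on which $\hat\Sigma$ is nonsingular and

$$
\int|\hat\mu-\mu|^2d\nu\le\epsilon,\qquad\|\hat\eta_U-I\|\le\tfrac12,\qquad\|\hat\Lambda^{-1}\|\le2\|\Lambda^{-1}\| .
$$

Since $\nu\le2\pi$ and $\delta_0\le2\pi$, the inequalities (C.1) give, on $\mathcal E'$,

$$
[T_1]\le C\Psi,\qquad[T_2]\le C\sqrt\epsilon\,[\hat\eta_V], \tag{C.3}
$$

with an absolute constant $C$.

Fix $\epsilon\le1/8$ with $2C\sqrt\epsilon\,\|\Lambda^{-1}\|\le1/2$. Because $[\hat\eta_V]$ is finite on $\mathcal E'$, the term $T_2$ can be absorbed, and

$$
|K\hat\eta_V|\le[\hat\eta_V]\le4C\|\Lambda^{-1}\|\,\Psi. \tag{C.4}
$$

By Appendix B, there is $c>0$ such that $P(\mathcal E')\to1$ when $p\le c\min(m,N)$. Lemma C.1 and $\|\hat\eta_U^{-1}\|\le2$ now prove the claim. The bound for $|\hat B|$ is the case $K=I/\sqrt{p-d}$. ∎

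**Proof of part (c).** Every small quantity is now $o_P(1)$. We may therefore let $\epsilon\to0$ slowly enough that $P(\mathcal E')\to1$. By (C.3), (C.4) and Lemma C.1,

$$
|KT_2|=o_P(N^{-1/2}),\qquad |K\hat\eta_V|=O_P(N^{-1/2}),\qquad\int|Kg_\omega|^2d\pi=O_P(N^{-1}).
$$

The Cauchy–Schwarz inequality lets us replace $\hat\mu,\hat C,\hat\eta_U,\hat\Lambda$ by their limits:

$$
K\hat B\Lambda=K\Big\{\int(g_\omega-\mu g_0)H^*d\nu-g_0\Lambda\Big\}+o_P(N^{-1/2}). \tag{C.5}
$$

Let $g_\omega^0=\mathbb P_N(w^0D_VD_U^\top)$. The swaps again remove cross terms, so

$$
N\,E\int|K(g_\omega-g_\omega^0)|^2d\nu=E\Big(|KD_V|^2|D_U|^2\int|w-w^0|^2d\nu\Big). \tag{C.6}
$$

The variable $|KD_V|^2$ is a convex combination of variables $(b^\top D_V)^2$ with $|b|=1$. It is thus uniformly integrable, and so is its product with the independent variable $|D_U|^2$. Moreover,

$$
\int|w-w^0|^2d\nu\le\min\{2,\,|(\tilde\eta-\eta)^\top(X+X')|^2\}\xrightarrow{P}0 .
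$$

Hence (C.6) tends to zero. Substituting $g_\omega^0$ in (C.5) gives

$$
K\hat B=\frac1N\sum_jKD_{Vj}D_{Uj}^\top\{\Gamma(R_j^0)-\Lambda\}\Lambda^{-1}+o_P(N^{-1/2}),
$$

which is (4).

The vector $D_V$ is independent of $\xi$. Thus $(b^\top D_V)\xi$ has mean zero, covariance $\Omega$ and uniformly integrable squared norm. The Lindeberg theorem gives the normal limit.

Next take $K=I/\sqrt k$, where $k=p-d\to\infty$. The squared norm of the sum in (4) equals

$$
\frac1{Nk}\sum_j|D_{Vj}|^2|\xi_j|^2+\frac1{Nk}\sum_{j\ne l}(D_{Vj}^\top D_{Vl})(\xi_j^\top\xi_l).
$$

The first term tends in probability to $\operatorname{tr}\Omega$, by uniform integrability. The second has mean zero and variance at most $2\operatorname{tr}(\Omega^2)/k$.

Finally, suppose that $U$ given $Y$ has a density. Then $D_U$ given $R^0$ has a density. If $v^\top\xi=0$ almost surely, it follows that $v^\top\Lambda^{-1}\Gamma(R^0)=v^\top$ almost surely. Since $E\Gamma(R^0)=0$, this forces $v=0$. ∎

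## Appendix D. Proofs of Corollaries 2.5 and 2.6 and Proposition 2.7

**Proof of Corollary 2.5.** The statistic is invariant under affine changes of $X$, rotations of $\hat\eta$ and rescaling of $a$. We use the coordinates of Appendix C, with $a=(0,b^\top)^\top$ and $|b|=1$. Then $a^\top\hat\Sigma^{-1}a\to1$ in probability and $\sqrt N\hat\eta^\top a\to N_d(0,\Omega)$ in distribution.

It remains to show that $\hat\Omega\to\Omega$. We have $\hat\Gamma_j=\int(w_j-\hat\mu)\hat C^*d\nu$, so $\|\hat\Gamma_j\|\le4$. Uniformly in $j$,

$$
\|\hat\Gamma_j-\Gamma(R_j^0)\|\le o_P(1)+2\Big(\int|w_j-w_j^0|^2d\nu\Big)^{1/2}.
$$

Also $\mathbb P_N|z-D_U|^2\le\|\hat\Sigma\|\,|\hat\eta-\eta|^2=o_P(1)$, and $E(|D_U|^2\int|w-w^0|^2d\nu)\to0$. Hence $\mathbb P_N|\hat\xi-\xi|^2=o_P(1)$, and the law of large numbers completes the proof. ∎

**Proof of Corollary 2.6.** In the original coordinates,

$$
\hat\theta-\theta=(\eta_0-\theta\,\eta_{0[d]})\,\hat B\,(\eta_{[d]}+\eta_{0[d]}\hat B)^{-1}.
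$$

The norms $\|\eta\|$, $\|\eta_0\|$ and $\|\theta\|$ are bounded, because $\eta\eta^\top+\eta_0\eta_0^\top=\Sigma^{-1}$. Theorem 2.4(b) therefore gives

$$
\hat\theta_{jl}^{(r)}-\theta_{jl}=L_r+O_P(n^{-1}),\qquad L_r=e_j^\top(\eta_0-\theta\,\eta_{0[d]})\hat B^{(r)}\eta_{[d]}^{-1}e_l=O_P(n^{-1/2}).
$$

This proves the bound on the length. Given the pilot, the $L_r$ are independent and, by Theorem 2.4(a), symmetric. The probability that they are all positive or all negative is at most $2^{1-J}$. With probability tending to one, all remainders are smaller than $n^{-3/4}$. ∎

**Proof of Proposition 2.7.** We use Assouad's argument, with the convention $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Put $k=p-d$ and $\gamma^2=\min\{1/(2k),1/(16L^2n)\}$. For $\sigma\in\{-1,1\}^k$, let $\eta^\sigma=(v_\sigma,e_2,\dots,e_d)$, where

$$
v_\sigma=(1-k\gamma^2)^{1/2}e_1+\gamma\sum_{j=1}^k\sigma_je_{d+j}.
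$$

If two sign vectors differ in one coordinate, the corresponding sample laws satisfy $h^2\le4nL^2\gamma^2\le1/4$. Their total variation distance is then at most $1/2$.

Under the uniform prior on $\sigma$, any estimate of $\sigma$ thus has at least $k/4$ wrong signs on average. It has at least $k/8$ wrong signs with probability at least $1/8$. Apply this to $\hat\sigma_j=\operatorname{sign}(e_{d+j}^\top\hat Pe_1)$. Each wrong sign contributes at least $\gamma^2/2$ to $|(\hat P-\eta^\sigma\eta^{\sigma\top})e_1|^2$. Hence, for some $\sigma$,

$$
P\big(\|\hat P-\eta^\sigma\eta^{\sigma\top}\|^2\ge k\gamma^2/16\big)\ge\tfrac18 .
$$

Since $k\gamma^2=\min\{1/2,\,k/(16L^2n)\}$, the result follows. ∎
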